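# Conditional efficiency measures under a smooth conditional distribution: rigidity and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeong, Park and Simar (2006) analyzed the conditional FDH and DEA estimators under a condition that makes the localization bias negligible. We determine what can be achieved when, instead, the conditional distribution function of the $d$ inputs and outputs is smooth in the $r$ environmental variables. We assume that, uniformly near the evaluated point, the frontiers are strictly monotone and at least Lipschitz, and the density jumps at the frontier. Then $d$ derivatives already force the frontier to be locally free of the environment. For Hölder smoothness $s\le d$ we find the exact smoothness that the frontier inherits, and for every $s$ we find the minimax rate for a conditional efficiency score. For Lipschitz frontiers the rate is $n^{-s/((s+r)d)}$ when $s\le d$ and jumps to $n^{-1/d}$ when $s>d$. The conditional FDH estimator attains it. For smoother frontiers and $s\le d$ the rate also depends on the smoothness of the density, and conditional DEA with a deterministic bandwidth can miss it by a power of $n$.

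**Keywords** Conditional frontier, environmental variable, separability, conditional FDH, conditional DEA, minimax rate

## Introduction

A producer's efficiency is its distance from the limit of what is feasible, and that limit may depend on an environment which the producer does not control. Cazals, Florens and Simar (2002) and Daraio and Simar (2005, 2007) describe this dependence through the function

$$H(x,y\mid z)=P(X\le x,\ Y\ge y\mid Z=z),$$

where $X$ collects $p$ inputs, $Y$ collects $q$ outputs and $Z$ collects $r$ environmental variables. Put $d=p+q$. Jeong, Park and Simar (2006), hereafter JPS, studied the FDH and DEA estimators computed from the firms whose $Z$ falls in a window of width $h$. They obtained the rate $(nh^r)^{-\kappa}$, with $\kappa=1/d$ for FDH and $\kappa=2/(d+1)$ for DEA, under the condition that the window displaces the frontier by a smaller amount (their Assumption 2). They left the choice of $h$ open.

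Two routes have been taken since. Bădin, Daraio and Simar (2010) use a bandwidth suited to estimating a smooth conditional distribution. Its order is $n^{-1/(r+4)}$, and inserting it in the rate of JPS would give $n^{-4\kappa/(r+4)}$. Daraio, Simar and Wilson (2018) and Bădin, Daraio and Simar (2019) take the frontier itself to be differentiable in $z$, which gives a bias of order $h$ and the rate $n^{-\kappa/(1+r\kappa)}$. We know of no result that says what smoothness of $H$ implies for the frontier, and of no lower bound under smoothness of $H$.

This paper provides both. We assume, uniformly over nearby environments, that the frontier is strictly monotone with Hölder smoothness $a\ge1$ in $(x,y)$. We also assume that the density is bounded away from zero at the frontier, with smoothness $t\ge0$ in $(x,y)$. No smoothness of the frontier in $z$ is assumed.

If $H$ is $d$ times differentiable in $z$, then locally the frontier does not depend on $z$ (Theorem 1). This is the separability condition of Simar and Wilson (2007). With one input and one output, the familiar assumption of two derivatives therefore excludes the effect that conditional measures are meant to capture.

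If $H$ has Hölder smoothness $s\le d$ in $z$, the frontier inherits the smoothness

$$\beta=\frac{sm}{m+d-1},\qquad m=\min(a,1+t),\tag{1}$$

and in general no more (Theorem 2 and Proposition 1). Set $\beta=\infty$ for $s>d$. When the constant defining the model is large enough, the minimax rate for a conditional efficiency score is

$$\delta_n=n^{-\gamma},\qquad \frac1\gamma=1+\frac{d-1}{a}+\frac r\beta\tag{2}$$

(Theorems 3 and 4). For $a\ge2$, convexity does not change it. The main values of $\gamma$ are as follows.

| Setting | $s\le d$ | $s>d$ |
|---|---|---|
| FDH: $a=1$ | $\dfrac1d\cdot\dfrac{s}{s+r}$ | $\dfrac1d$ |
| DEA: $a=2$, $t=0$ | $\dfrac{2s}{(d+1)s+2rd}$ | $\dfrac2{d+1}$ |
| DEA: $a=2$, $t\ge1$ | $\dfrac2{d+1}\cdot\dfrac{s}{s+r}$ | $\dfrac2{d+1}$ |

The exponent is discontinuous at $s=d$. It also involves the smoothness of the density, which plays no role in the usual pointwise rates for frontiers. For $s=2$, no estimator attains $n^{-4\kappa/(r+4)}$ in any of these settings, even when the rate is required only at each fixed distribution. Finally, conditional FDH is optimal for $a=1$. Conditional DEA is optimal for $a=2$ when $\beta<1$, but not when $1<\beta<\infty$ (Theorem 5).

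Several tools are borrowed. Lower bounds for boundaries by local perturbation go back to Korostelev, Simar and Tsybakov (1995) and Härdle, Park and Tsybakov (1995). The estimator in Theorem 4 is of the type introduced by Hall, Park and Stern (1998); see also Jirak, Meister and Reiss (2014). All these papers assume the regularity of the boundary. That $H$ vanishes to order $d$ at the frontier appears in Park, Simar and Weiner (2000) and in Daouia, Florens and Simar (2010), who also extrapolate from inner quantiles to the frontier. Constraints on a smooth nonnegative function near its zeros were studied by Glaeser (1963) and Ray and Schmidt-Hieber (2017), and used for support estimation by Patschkowski and Rohde (2016). The new ingredients are Theorems 1 and 2, and a perturbation which moves the frontier while hiding most of the movement from $H$.

Section 1 states the model. Section 2 describes $H$ near the frontier, and Section 3 derives the dependence of the frontier on $z$. Section 4 contains the statistical analysis. Section 5 lists some limitations.

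## 1 Conditional frontier model

### 1.1 The model

We observe $n$ independent copies of $(X,Y,Z)$. Given $Z=z$, the pair $(X,Y)$ lies in a closed production set $\Psi_z\subset R_+^d$. This set is free disposable: if $(x,y)\in\Psi_z$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\Psi_z$. The input efficiency score is

$$\theta(x,y\mid z)=\inf\{\theta>0\mid(\theta x,y)\in\Psi_z\},$$

and the target is $\theta_0=\theta(x_0,y_0\mid z_0)$. We choose units so that all entries of $x_0$ and $y_0$ equal one, and we take $z_0=0$.

We mostly use the coordinates $w=(\log x,-\log y)$, and write $W$ for the transformed observation. Then $H(w\mid z)=P(W\le w\mid Z=z)$ is an ordinary distribution function. Let $D(w,z)=-\log\theta(x,y\mid z)$, so that $\Psi_z=\{D(\cdot,z)\ge0\}$.

Let $\mathbf e$ be the vector of $p$ ones followed by $q$ zeros. Write $w=u+v\mathbf e$, where $v$ is the first coordinate of $w$, and regard $u$ as a point of $R^{d-1}$. Since $\theta$ is homogeneous of degree $-1$ in $x$,

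$$D(u+v\mathbf e,z)=v-g(u,z),\qquad \theta_0=\exp g(0,0).$$

We call $g$ the frontier function.

### 1.2 Nonparametric estimation

Fix a norm on $R^r$ and keep the firms with $\|Z_i\|\le h/2$. The estimator $\hat\theta_{FDH}$ is the smallest $\theta$ for which $(\theta x_0,y_0)$ belongs to the free disposal hull of these firms. The estimator $\hat\theta_{DEA}$ uses their convex free disposal hull instead.

### 1.3 Assumptions

For $\nu>0$, let $k$ be the largest integer strictly below $\nu$. The norm $\|F\|_\nu$ is the maximum of the supremum norms of the derivatives of $F$ up to order $k$ and the $(\nu-k)$-Hölder constants of those of order $k$. We let $\|F\|_0=\sup|F|$.

Fix $a\ge1$, $t\ge0$, $s>0$ and $L\ge4$. Let $Q=[-1,1]^d$, and let $\mathcal Z$ be the open Euclidean unit ball of $R^r$.

**Assumption A1** On $\mathcal Z$, the variable $Z$ has a density with values in $[1/L,L]$.

**Assumption A2** For each $z\in\mathcal Z$ we have $\|D(\cdot,z)\|_a\le L$ on $Q$, and all first partial derivatives of $D(\cdot,z)$ are at least $1/L$ almost everywhere on $Q$. Moreover $|D(0,z)|\le1/(8L)$.

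**Assumption A3** For each $z\in\mathcal Z$, the conditional law of $W$ has on $Q$ the density $f(w,z)I\{D(w,z)\ge0\}$, where $f\ge1/L$ and $\|f(\cdot,z)\|_t\le L$.

**Assumption A4** For each $w$ we have $\|H(w\mid\cdot)\|_s\le L$ on $\mathcal Z$.

Let $\mathcal P$ be the class of distributions satisfying A1–A4. Let $\mathcal P_c$ be the subclass in which $\Psi_z$ is convex for all $z\in\mathcal Z$.

Assumptions A2 and A3 are quantitative counterparts of Assumptions 5 and 6F/6D of JPS, imposed here at every $z\in\mathcal Z$. The bound on $D(0,z)$ says that the frontier crosses the middle of the region where regularity is assumed. By homogeneity, the results carry over to every unit on the ray through $x_0$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters of the model and the norm of the window.

## 2 The distribution function near the frontier

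**Lemma 1** *Let $\bar D$ and $\bar f$ be $C^\infty$ on a cube $N$ centered at $w^*$, with $\bar D(w^*)=0$. Suppose that $\bar f$ and the first partial derivatives of $\bar D$ are bounded below by a positive constant. Then, for $w$ near $w^*$,*

$$\int_N I\{w'\le w,\ \bar D(w')\ge0\}\,\bar f(w')\,dw'=A(w)\bar D(w)_+^d,$$

*where $A$ is positive and $C^\infty$. The neighborhood, a positive lower bound for $A$ and bounds on its derivatives depend only on the size of $N$ and the corresponding bounds for $\bar D$ and $\bar f$.*

**Proof.** Write $w'=w-\rho\xi$, with $\xi$ in the unit simplex, so that $dw'=\rho^{d-1}d\rho\,d\xi$. By the implicit function theorem, the equation $\bar D(w-R\xi)=0$ has a smooth solution $R(w,\xi)$ for $w$ near $w^*$. We have $R=\bar D(w)J$, where

$$1/J=\int_0^1\xi\cdot\nabla\bar D(w-\eta R\xi)\,d\eta>0 .$$

Integrating over $0\le\rho\le R$ gives the formula with $A(w)=\int J^d\int_0^1\bar f(w-\eta R\xi)\eta^{d-1}d\eta\,d\xi$. ■

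Let $\mathcal U=\{u:|u|_\infty\le1/(8dL^2)\}$. By A2, $|g|\le1/(4L)$ on $\mathcal U\times\mathcal Z$. For fixed $u\in\mathcal U$ we abbreviate

$$g(z)=g(u,z),\qquad F_v(z)=H(u+v\mathbf e\mid z),\qquad |v|\le1/(2L).$$

**Lemma 2** *Suppose A2 and A3 hold, and let $u\in\mathcal U$ and $z\in\mathcal Z$.*

*(i) We have*
$$c\,(v-g(z))_+^d\le F_v(z)\le C\,(v-g(z))_+^d.\tag{3}$$

*(ii) If $m>1$, there is a polynomial $\pi_z$ of degree less than $m$, with $\pi_z(0)=0$, such that*
$$\big|\tau-\pi_z\big(F_{g(z)+\tau}(z)^{1/d}\big)\big|\le C\tau^m\qquad\text{for }0\le\tau\le c.$$

**Proof.** (i) Put $w=u+v\mathbf e$ and $\tau=v-g(z)$. If $\tau<0$, free disposability gives $F_v(z)=0$.

Let $\tau\ge0$. Lowering one coordinate of $w$ by slightly more than $L\tau$ leaves $\Psi_z$. By free disposability, $\{w'\le w\}\cap\Psi_z$ is contained in $w-[0,L\tau]^d$, which lies in $Q$. This set also contains $w-[0,\tau/(dL)]^d$. The bounds on $f$ give (3).

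(ii) Let $k$ be the largest integer below $m$, and let $w^*=u+g(z)\mathbf e$. Let $\bar D$ and $\bar f$ be the Taylor polynomials of $D(\cdot,z)$ and $f(\cdot,z)$ at $w^*$, of degrees $k$ and $k-1$. Within distance $C\tau$ of $w^*$ their errors are $O(\tau^m)$ and $O(\tau^{m-1})$. In this region, the sets $\{D\ge0\}$ and $\{\bar D\ge0\}$ therefore differ by a volume $O(\tau^{d-1+m})$. Since $\bar D(w^*+\tau\mathbf e)=\tau$, Lemma 1 gives

$$F_{g(z)+\tau}(z)=A(w^*+\tau\mathbf e)\,\tau^d+O(\tau^{d-1+m}).$$

Hence $F_{g(z)+\tau}(z)^{1/d}=\Gamma(\tau)+O(\tau^m)$, where $\Gamma(\tau)=\tau A(w^*+\tau\mathbf e)^{1/d}$. The function $\Gamma$ has a smooth inverse near zero, with uniform bounds. Take for $\pi_z$ the Taylor polynomial of degree $k$ of this inverse, and use $k+1\ge m$. ■

## 3 Dependence of the frontier on the environment

### 3.1 Rigidity

The first theorem needs no bound on the derivatives of $H$.

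**Theorem 1** *Suppose A2 and A3 hold with $a=1$ and $t=0$. If $H(w\mid\cdot)$ is $d$ times differentiable on $\mathcal Z$ for every $w$, then $g(u,z)$ does not depend on $z\in\mathcal Z$ for any $u\in\mathcal U$. In particular, this holds on $\mathcal P$ when $s>d$.*

**Proof.** We first show that $g$ is continuous, using only (3) and the continuity of each $F_v$. With $v=g(z')$ we have $F_v(z)\to0$ as $z\to z'$, so $\liminf g(z)\ge g(z')$. With $v>g(z')$ we have $F_v>0$ near $z'$, so $g<v$ there.

Suppose that $g$ is not constant. Restrict it to a segment, parametrized by $[0,1]$, with $g(0)>g(1)$. For $g(1)<v<g(0)$ put

$$\zeta(v)=\max\{z\in[0,1]\mid g(z)\ge v\}.$$

Then $g(\zeta(v))=v$, and $\zeta$ is strictly decreasing. A monotone function has a finite derivative almost everywhere, and $g$ has at most countably many strict local maxima. So we can fix $v$ such that $\zeta'(v)$ is finite and $\zeta(v)$ is not a strict local maximum of $g$.

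The point $\zeta(v)$ is then a limit of other points where $g\ge v$. By (3) these are zeros of $F_v$. The Taylor polynomial of order $d$ of $F_v$ at $\zeta(v)$ must therefore vanish, so $F_v(z)=o(|z-\zeta(v)|^d)$. As $v'\uparrow v$, (3) gives

$$c\,(v-v')^d\le F_v(\zeta(v'))=o\big(|\zeta(v')-\zeta(v)|^d\big)=o\big((v-v')^d\big),$$

which is impossible. ■

The proof applies equally to the function $P(X\le x\mid Y\ge y,Z=z)$ used by JPS. That function also satisfies (3), because $P(Y\ge y\mid Z=z)\ge F_{1/(2L)}(z)\ge c$.

### 3.2 Inherited smoothness

**Lemma 3** *Under A2–A4, $|g(u,z)-g(u,z')|\le C|z-z'|^{s/d}$ for $u\in\mathcal U$ and $z,z'\in\mathcal Z$.*

**Proof.** Parametrize the segment from $z$ to $z'$, of length $h$, by $[0,1]$. There each $F_v$ is within $Ch^s$ of a polynomial of degree less than $s$. Let $g_+$ be the maximum of the continuous function $g$ on the segment, and let $\Delta$ be its oscillation. We may suppose that $\Delta^d\ge Kh^s$ for a large constant $K$.

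By (3), $F_{g_+}\le C\Delta^d$. By the equivalence of norms on polynomials of bounded degree, its approximating polynomial has Lipschitz constant at most $C\Delta^d$. Also, $F_{g_+}$ vanishes at a maximizer of $g$. On an interval $E$ of length $\eta$ containing this maximizer, we thus have

$$F_{g_+}\le C(\eta+1/K)\Delta^d .$$

For a small constant $\eta$ and large $K$, (3) then gives $g\ge g_+-\Delta/2$ on $E$.

Now take $v=g_+-\Delta/2$. Then $F_v=0$ on $E$. Its approximating polynomial is $O(h^s)$ on $E$, and hence on $[0,1]$. So $F_v\le Ch^s$ on the whole segment. At a minimizer of $g$, (3) gives $F_v\ge c(\Delta/2)^d$. Hence $\Delta^d\le Ch^s$. ■

Lemma 3 uses no smoothness in $(x,y)$ beyond $a=1$ and $t=0$. Additional smoothness in $(x,y)$ turns into additional smoothness in $z$. For $s\le d$ define

$$\omega(h)=\begin{cases}h\log(1/h)&\text{if }\beta=1<m,\\ h^{\min(\beta,1)}&\text{otherwise,}\end{cases}$$

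and put $\omega=0$ for $s>d$.

**Theorem 2** *Suppose A2–A4 hold with $s\le d$. Let $u\in\mathcal U$, $|z'|\le1/2$ and $0<h\le1/4$. On the ball $|z-z'|\le h$, the function $g(u,\cdot)$ is within $Ch^\beta$ of a polynomial of degree less than $s$, and $|g(u,z)-g(u,z')|\le C\omega(h)$.*

**Proof.** For $m=1$ this is Lemma 3. Let $m>1$. As $g$ is bounded, we may assume that $h$ is small. Put

$$\ell=h^{s/(m+d-1)},\qquad h_1=\ell^{d/s}\ge h.$$

Write $z=z'+h_1\zeta$ with $|\zeta|\le1$. By Lemma 3, $|g(z)-g(z')|\le C\ell$.

Let $k$ be the largest integer below $m$. For $j=1,\dots,k+1$ and a large constant $K$, define

$$v_j=g(z')+K^j\ell,\qquad \alpha_j(\zeta)=\ell^{-1}F_{v_j}(z'+h_1\zeta)^{1/d}.$$

By (3), $cK^j\le\alpha_j\le CK^j$, with $c$ and $C$ free of $K$. Fix $K\ge2C/c$, so that these ranges are separated. The Lagrange weights for extrapolating from the nodes $\alpha_j$ to zero,

$$\lambda_j=\prod_{i\ne j}\frac{\alpha_i}{\alpha_i-\alpha_j},$$

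are then bounded. They satisfy $\sum\lambda_j=1$ and $\sum\lambda_j\pi_z(\ell\alpha_j)=\pi_z(0)=0$. Lemma 2(ii) says that $v_j-g(z)=\pi_z(\ell\alpha_j)+O(\ell^m)$. Multiplying by $\lambda_j$ and summing, we obtain

$$g(z)=g(z')+\ell R(\zeta)+O(\ell^m),\qquad R=\sum_jK^j\lambda_j.\tag{4}$$

The unknown polynomial $\pi_z$, whose dependence on $z$ we do not control, has dropped out.

Each $\alpha_j^d$ is bounded on the unit ball. By A4, its Hölder constant of top order is at most $Lh_1^s/\ell^d=L$. Comparison with its Taylor polynomial bounds the intermediate derivatives, so $\|\alpha_j^d\|_s\le C$. Now $R$ is a fixed smooth function of $(\alpha_1^d,\dots,\alpha_{k+1}^d)$ on the product of their ranges. Hence $\|R\|_s\le C$.

On $|\zeta|\le h/h_1$, the function $R$ is therefore within $C(h/h_1)^s=C\ell^{m-1}$ of its Taylor polynomial. By (4), $g$ is within $C\ell^m=Ch^\beta$ of a polynomial of degree less than $s$.

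The last assertion follows by the dyadic argument of Campanato (1964). Let $p_j$ be the polynomial for the radius $2^{-j}$, $j\ge2$. On the ball of radius $2^{-j-1}$ we have $|p_{j+1}-p_j|\le C2^{-j\beta}$, and hence $|\nabla(p_{j+1}-p_j)|\le C2^{j(1-\beta)}$. For $|z-z'|\le2^{-J}$ this gives

$$|g(z)-g(z')|\le C2^{-J\beta}+C2^{-J}\sum_{j=0}^J2^{j(1-\beta)}\le C\omega(2^{-J}).\qquad■$$

Theorem 2 shows when the bias condition of JPS holds. For example, if $s\le d$, their Assumption 2 for FDH holds throughout $\mathcal P$ when $nh^{r+s}\to0$.

## 4 Statistical analysis

### 4.1 Least favorable perturbations

We call a distribution *plain* if it has the following properties.

- The variable $Z$ is uniform on $\mathcal Z$.
- The inequalities in A1–A4 hold with a uniform positive margin.
- The conditional law and $\Psi_z$ are the same for all $z$ near $0$, and for all $z\in\mathcal Z$ if $s>d$.
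- The functions $D(\cdot,0)$ and $f(\cdot,0)$ are $C^\infty$ on $Q$.

When working in $\mathcal P_c$, we also require the sets $\Psi_z$ to be convex, and the boundary of $\Psi_0$ to have positive definite curvature at $(\theta_0x_0,y_0)$.

Here is an example, denoted by $P_0$. Let $W$ be independent of $Z$, and standard normal conditioned on the set

$$\frac1p\sum_{j=1}^p\big(x^{(j)}\big)^{1/2}\ \ge\ \frac1q\sum_{j=1}^q\big(y^{(j)}\big)^2 .$$

The difference of the two sides has a negative definite Hessian, and $\theta_0=1$. So $P_0$ is plain in both senses whenever $L\ge L_0$, for some $L_0=L_0(p,q,r,a,t)$.

In this subsection, constants may also depend on the plain distribution being perturbed. We write $D$ and $f$ for $D(\cdot,0)$ and $f(\cdot,0)$, and put $w^*=g(0,0)\mathbf e$. In any dimension, $\phi$ denotes a fixed $C^\infty$ function with values in $[0,1]$, equal to one on the ball of radius $1/2$ and to zero outside the unit ball.

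**Lemma 4** *Take a plain distribution. For small $b$ and $|\lambda|\le cb$, let $D_\lambda=D-\lambda\phi(u/b)$ and*

$$G(\lambda,w)=\int_QI\{w'\le w\}\big[I\{D_\lambda(w')\ge0\}-I\{D(w')\ge0\}\big]f(w')\,dw'.$$

*For every $w\in(-\infty,\infty]^d$, the function $G(\cdot,w)$ has $d-1$ derivatives, the last of which is Lipschitz. Moreover $|\partial_\lambda^jG|\le Cb^{d-j}$ for $1\le j\le d$, almost everywhere when $j=d$.*

**Proof.** Replace the two indicators in brackets by $\Theta(D_\lambda)$ and $\Theta(D)$, where $\Theta$ is a smooth step from $0$ to $1$ on $[-\eta,\eta]$ and $\eta\le b$. Up to sign, the $j$-th derivative in $\lambda$ becomes

$$\int_{w'\le w}\Theta^{(j)}(D_\lambda)\,B\,dw',\qquad B=f\,\phi(u/b)^j\,\phi(D/(4b)).$$

The last factor may be inserted because it equals one wherever $\Theta^{(j)}(D_\lambda)\ne0$. The function $B$ is supported in a cube of side $Cb$. The derivatives of order $i$ of $B$, and of each $1/\partial_lD_\lambda$, are $O(b^{-i})$.

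Write $\Theta^{(j)}(D_\lambda)=\partial_1[\Theta^{(j-1)}(D_\lambda)]/\partial_1D_\lambda$ and integrate by parts in the first coordinate. The boundary term has one variable of integration fewer, and the other term has one more derivative on the smooth factor. Each costs a factor $C/b$.

Repeat this in coordinates $2,\dots,j$. These are still variables of integration, since $j\le d$. We end with $2^j$ integrals in which $\Theta$ is undifferentiated, and each is $O(b^{d-j})$ uniformly in $\eta$. Let $\eta\to0$ and apply the Arzelà–Ascoli theorem. ■

**Lemma 5** *Let $P$ be plain, with $a\ge2$ if we work in $\mathcal P_c$. For all sufficiently small $\varepsilon$ and $\delta$, put $b=\delta^{1/a}$ and $h=\delta^{1/\beta}$. Let $\psi(z)=\phi(z/h)$ if $s\le d$, and $\psi=1$ if $s>d$. There is a plain $P'$ with the following properties.*

*(i) $g'(u,z)=g(u,z)+\varepsilon\delta\,\phi(u/b)\psi(z)$.*

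*(ii) Uniformly in the remaining argument, $\|D'-D\|_a$, $\|f'-f\|_t$ and $\|H'-H\|_s$ are at most $C\varepsilon$.*

*(iii) The conditional laws agree where $\psi=0$, and differ elsewhere by at most $C\varepsilon\delta b^{d-1}$ in total variation. Hence $P$ and $P'$ differ by at most $C\varepsilon\delta^{1/\gamma}$ in total variation.*

**Proof.** Define $\Psi_z'$ by (i), and put $\lambda(z)=\varepsilon\delta\psi(z)$. Since $\delta=b^a$, we have $\|D'-D\|_a\le C\varepsilon$. So $D'$ is increasing on $Q$, and $\Psi'_z$ is free disposable.

If $a\ge2$, the change in $g$ has $C^2$ norm $O(\varepsilon)$ and is confined to $|u|\le b$. Positive curvature is therefore preserved on that patch. A closed, connected and locally convex set is convex (the Tietze–Nakajima theorem; see Valentine, 1964). So convexity is preserved as well.

It remains to define the law. In both cases below it is unchanged where $\psi=0$.

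*Case 1: $a\le1+t$, or $s>d$.* Restrict the conditional law to $\Psi'_z$ and renormalize. Then

$$f'=\frac{f}{1+G(\lambda(z),\infty)},\qquad H'(w\mid z)=\frac{H(w\mid z)+G(\lambda(z),w)}{1+G(\lambda(z),\infty)}.$$

The removed mass is $O(\varepsilon\delta b^{d-1})$. This gives (iii) and the bound on $f'-f$. If $s>d$, nothing depends on $z$, and (ii) follows.

If $s\le d$, then $m=a$ and $h^s=\delta b^{d-1}$. By Lemma 4, the function $\zeta\mapsto G(\varepsilon\delta\phi(\zeta),w)$ has norm $\|\cdot\|_d$ at most

$$C\max_{1\le j\le d}(\varepsilon\delta)^jb^{d-j}\le C\varepsilon\delta b^{d-1}=C\varepsilon h^s.\tag{5}$$

Since $s\le d$, substituting $\zeta=z/h$ gives $\|G(\lambda(\cdot),w)\|_s\le C\varepsilon$. This proves (ii).

*Case 2: $a>1+t$ and $s\le d$.* Simple deletion would now change $H$ too much. We put the deleted mass back into a thin layer behind the frontier, by prescribing $H'$ directly. The thickness of the layer is $\ell=\delta^{1/m}$, where $m=1+t$. Thus $\delta\le\ell\le b$ and $h^s=\delta\ell^{d-1}$.

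By Lemma 1 and free disposability, $H(w\mid0)=A(w)D(w)_+^d$ near $w^*$. Set

$$\sigma=\lambda(z)\,\phi(u/b)\,\phi(D/\ell),\qquad H'=H+A\big\{(D-\sigma)_+^d-D_+^d\big\}.$$

For $\varepsilon<1/2$, the functions $D-\sigma$ and $D'$ have the same sign. Indeed, they coincide where $|D|\le\ell/2$, and both have the sign of $D$ elsewhere.

Near $w^*$, the function $H'=A(D-\sigma)_+^d$ has Lipschitz derivatives of order $d-1$. Its mixed derivative $\partial_1\cdots\partial_dH'$ therefore has no singular part. Since $\{D'>0\}\subset\{D>0\}$, this derivative equals $f'I\{D'\ge0\}$ almost everywhere, where

$$f'=f+\partial_1\cdots\partial_d\big[A\{(D-\sigma)^d-D^d\}\big].$$

On the support of $\sigma$, the derivatives of order $i\ge0$ of $D$ are $O(\ell^{1-i})$, and those of $\sigma$ are $O(\varepsilon\delta\ell^{-i})$. By the Leibniz rule, the derivatives of order $i$ of $f'-f$ are

$$O(\varepsilon\delta\ell^{-1-i})=O(\varepsilon\ell^{t-i}).$$

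Thus $\|f'-f\|_t\le C\varepsilon$, and in particular $f'>0$. Since $H'-H$ has compact support in $w$, the total mass is unchanged. So $H'$ is a distribution function.

The two laws differ by the deleted mass, which is $O(\varepsilon\delta b^{d-1})$, and by a change of density $O(\varepsilon\ell^t)$ on a volume $O(\ell b^{d-1})$. As $\ell^{1+t}=\delta$, this gives (iii).

Finally, fix $w$. The difference $H'-H$ vanishes unless $|D(w)|\le\ell$. In that case its $j$-th derivative in $\lambda$ is $O(\ell^{d-j})$ for $1\le j\le d$. Hence (5) holds with $\ell$ in place of $b$, and $\|H'-H\|_s\le C\varepsilon$.

In both cases $P'$ is plain for small $\varepsilon$, because $\psi$ is constant near $0$. ■

**Proposition 1** *Let $L\ge L_0$ and $s\le d$. In the polynomial approximation of Theorem 2, no exponent larger than $\beta$ is valid throughout $\mathcal P$, or throughout $\mathcal P_c$ when $a\ge2$. In Theorem 1, $d$ derivatives cannot be replaced by $d-1$ Lipschitz derivatives.*

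**Proof.** Apply Lemma 5 to $P_0$ with a fixed $\varepsilon$. For all small $h$ we obtain a member of the class with $g(0,z)=\varepsilon h^\beta\phi(z/h)$. On $|z|\le h$, its distance from the polynomials of degree less than $s$ is a positive constant times $h^\beta$. The case $s=d$ gives the second claim. ■

### 4.2 The minimax rate

Recall $\delta_n$ from (2).

**Theorem 3** *Let $L\ge L_0$. Let $\mathcal C=\mathcal P$, or let $a\ge2$ and $\mathcal C=\mathcal P_c$.*

*(i) There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal C}P\big(|\hat\theta-\theta_0|\ge c\delta_n\big)\ge2/5.$$

*(ii) For every sequence of estimators $\hat\theta_n$ and every positive sequence $\rho_n\to0$, there is a single $P\in\mathcal C$ such that $P(|\hat\theta_n-\theta_0|\ge\rho_n\delta_n)\ge1/3$ for infinitely many $n$.*

**Proof.** Apply Lemma 5 to a plain $P$ with $\delta=\delta_n$. The laws of the two samples differ by at most $Cn\varepsilon\delta_n^{1/\gamma}=C\varepsilon$ in total variation, which is below $1/5$ for small $\varepsilon$. The two values of $\theta_0$ differ by more than $\varepsilon\delta_n/2$. Hence any estimator satisfies

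$$|\hat\theta-\theta_0|\ge\varepsilon\delta_n/4\quad\text{with probability at least }2/5\tag{6}$$

under one of $P$ and $P'$. Taking $P=P_0$ proves (i).

For (ii) we iterate, starting from $P_0$. Given a plain $P_{j-1}$, choose a small $\varepsilon_j$. Then choose $n_j>n_{j-1}$ so large that Lemma 5 applies with $\delta=\delta_{n_j}$ and that $\rho_{n_j}\le\varepsilon_j/8$. Let $P_j$ be whichever of $P_{j-1}$ and $P_{j-1}'$ satisfies (6) at $n_j$.

Each $\varepsilon_j$ is chosen after $P_{j-1}$ and $n_{j-1}$. We can therefore take these numbers so small that the changes in Lemma 5(ii) and (iii) are summable, and that all the steps after step $j$ together

- change $\theta_0$ by less than $\rho_{n_j}\delta_{n_j}$, and
- change the distribution by less than $1/(15n_j)$ in total variation.

The functions $D$, $f$ and $H$ then converge in the norms of A2–A4, and the conditional laws converge uniformly in total variation. The production sets decrease to closed free disposable sets, which are convex when $\mathcal C=\mathcal P_c$. So the limit $P$ belongs to $\mathcal C$. Under $P$, the error at sample size $n_j$ is at least $\rho_{n_j}\delta_{n_j}$ with probability at least $2/5-1/15=1/3$. ■

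For $s=2$, each row of the table in the Introduction has $\gamma\le2\kappa/(r+2)<4\kappa/(r+4)$. Part (ii) thus excludes the rate $n^{-4\kappa/(r+4)}$, even without uniformity over distributions.

We now attain $\delta_n$. Write $W_i=U_i+V_i\mathbf e$, and let

$$\mathcal B=\{|u|_\infty\le\delta_n^{1/a}\}\times\{|z|_\infty\le\delta_n^{1/\beta}/(4\sqrt r)\}.$$

Let $\Pi$ be the space of polynomials of degree less than $a$ in $u$ and less than $s$ in $z$. Let $\hat\pi$ maximize $\int_{\mathcal B}\pi$ over $\pi\in\Pi$, subject to

$$\pi(U_i,Z_i)\le V_i\quad\text{whenever }(U_i,Z_i)\in\mathcal B.$$

Put $\tilde\theta=\exp\hat\pi(0,0)$, or $\tilde\theta=1$ if this linear program has no solution.

**Theorem 4** *We have*
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\tilde\theta-\theta_0|\ge M\delta_n\big)=0.$$

**Proof.** Norms are supremum norms on $\mathcal B$. Let $I_u$ and $I_z$ be polynomial interpolation operators in $u$ and in $z$, of the degrees above, with fixed nodes rescaled to $\mathcal B$. Their norms are bounded.

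By A2, $\|g-I_ug\|\le C\delta_n$. By Theorem 2, or Theorem 1 if $s>d$, we have $\|g-I_zg\|\le C\delta_n$. Since

$$g-I_uI_zg=(g-I_ug)+I_u(g-I_zg),$$

there is $\pi^*\in\Pi$ with $g-C\delta_n\le\pi^*\le g$ on $\mathcal B$. This polynomial satisfies the constraints almost surely.

By rescaling and compactness, there is $c_0>0$ such that $\max_{\mathcal B}\pi\ge c_0\|\pi\|$ whenever $\pi\in\Pi$ and $\int_{\mathcal B}\pi\ge0$. Divide $\mathcal B$ into a fixed number $J$ of congruent boxes, on each of which every $\pi\in\Pi$ oscillates by at most $c_0\|\pi\|/2$.

By (2), $n\delta_n|\mathcal B|$ is a constant. So by A1 and A3, with probability at least $1-J\exp(-cM)$, every box contains a point $(U_i,Z_i)$ with $V_i\le g(U_i,Z_i)+M\delta_n$.

On this event, take any feasible $\pi$ with $\int_{\mathcal B}\pi\ge\int_{\mathcal B}\pi^*$. Evaluate $\pi-\pi^*$ at the chosen observation in the box where $\pi-\pi^*$ is largest. This gives

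$$c_0\|\pi-\pi^*\|/2\le(M+C)\delta_n.$$

Hence a maximizer exists, and $|\hat\pi(0,0)-g(0,0)|\le C(M+1)\delta_n$. ■

### 4.3 The conditional FDH and DEA estimators

**Theorem 5** *(i) Let $nh^r\to\infty$ and $h\to0$; if $s>d$, the bandwidth may instead be a small constant. Then*

$$\hat\theta_{FDH}-\theta_0=O_P\big(\omega(h)+(nh^r)^{-1/d}\big)$$

*uniformly over $\mathcal P$. If $a\ge2$, then*

$$\hat\theta_{DEA}-\theta_0=O_P\big(\omega(h)+(nh^r)^{-2/(d+1)}\big)$$

*uniformly over $\mathcal P_c$.*

*(ii) Let $a\ge2$, $s\le d$ and $L\ge L_0$. There is $P\in\mathcal P_c$ such that, for every deterministic sequence of bandwidths,*

$$\liminf_{n\to\infty}P\big(|\hat\theta_{DEA}-\theta_0|\ge n^{-2/(d+1+2r)}\big)>0.$$

The bounds in (i) combine the classical arguments for FDH and DEA (Park, Simar and Weiner, 2000; Kneip, Park and Simar, 1998) with Theorems 1 and 2.

**Proof.** (i) Write $\omega=\omega(h)$. In the window, $|g(u,z)-g(u,0)|\le C\omega$ for $u\in\mathcal U$.

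A firm that dominates $(\theta x_0,y_0)$ shows that $\theta\ge\theta(x_0,y_0\mid Z_i)$. Hence $\hat\theta_{FDH}\ge\theta_0-C\omega$. By (3), the probability that $\log\hat\theta_{FDH}$ exceeds $g(0,0)+C\omega+\eta$ is at most $\exp(-cnh^r\eta^d)$ for small $\eta$. This proves the first bound.

For DEA we use the original coordinates. Let $\Lambda(x,y)$ be the affine function tangent to $D(\cdot,0)$ at $o=(\theta_0x_0,y_0)$. It is nonnegative on $\Psi_0$, by convexity. Its coefficients are positive in $x$, negative in $y$, and bounded away from zero and infinity.

For $z$ in the window, $\Lambda\ge-C\omega$ on the part of $\Psi_z$ inside a fixed ball around $o$. Also, $\Psi_z$ contains a point within $C\omega$ of $o$. Joining that point to any $(x,y)\in\Psi_z$ and using convexity gives

$$\Lambda(x,y)+C\omega\Big(1+\sum_jx^{(j)}+\sum_jy^{(j)}\Big)\ge0\quad\text{on }\Psi_z.$$

For small $\omega$, the left side is affine, increasing in $x$ and decreasing in $y$. The inequality therefore holds on the DEA hull, which gives $\hat\theta_{DEA}\ge\theta_0-C\omega$.

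Next write points as $o+\xi+\lambda(x_0,0)$, with $\xi$ in the tangent hyperplane, expressed in orthonormal coordinates. Then $\Lambda=\lambda/\theta_0$. Since $a\ge2$, for a large constant $K$ and small $\eta\ge\omega$ the slab

$$|\xi|_\infty\le\sqrt\eta,\qquad K\eta\le\lambda\le2K\eta$$

lies in $\Psi_z$ for every $z$ in the window. Divide it into $2^{d-1}$ parts according to the signs of the coordinates of $\xi$. If each part contains a retained firm, some convex combination of these firms has $\xi=0$, and so $\hat\theta_{DEA}\le\theta_0+2K\eta$. The probability that some part is empty is at most $2^{d-1}\exp(-cnh^r\eta^{(d+1)/2})$. This proves the second bound.

(ii) Start from $P_0$ and fix a small $b$, then a small $\varepsilon$. Take $D(\cdot,z)=D_\lambda$ as in Lemma 4, with $\lambda=-\varepsilon z^{(1)}$, and take the density proportional to $fI\{D_\lambda\ge0\}$. By Lemma 4 and the convexity argument in Lemma 5, this distribution belongs to $\mathcal P_c$. Its production sets increase with $z^{(1)}$, and $\theta_0=1$.

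Near $o$, in the slab coordinates $(\xi,\lambda)$ introduced above, positive curvature gives

$$\lambda-C|\xi|^2-C\lambda^2\ \le\ D(\cdot,z)-\varepsilon z^{(1)}\ \le\ \lambda-c|\xi|^2+C\lambda^2.\tag{7}$$

Put $\eta=n^{-2/(d+1+2r)}$, so that $n\eta^{r+(d+1)/2}=1$, and let $K$ be a large constant.

Suppose $h\ge K\eta$. The window contains a set of volume at least $c(K\eta)^r$ on which $z^{(1)}\ge cK\eta$. For these $z$, (7) shows that $\Psi_z$ contains the slab $|\xi|_\infty\le\sqrt\eta$, $-2\eta\le\lambda\le-\eta$. Each of its $2^{d-1}$ parts receives on average at least $cK^r$ retained firms. So $\hat\theta_{DEA}\le1-\eta$ with probability at least $1/2$.

Suppose $h<K\eta$. All retained firms lie in the convex set $\Psi_{z^+}$, where $z^+=(CK\eta,0,\dots,0)$. By (7), the points of the cap $\Psi_{z^+}\cap\{\lambda<\eta\}$ near $o$ satisfy $|\lambda|=O(\eta)$ and $|\xi|=O(\sqrt\eta)$. The cap is convex and contains $o$, so it has no other points. A given firm is therefore retained and falls in the cap with probability $O(1/n)$. With probability bounded away from zero no firm does so, and then $\hat\theta_{DEA}\ge1+\eta$. ■

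For $a=1$, the conditional FDH estimator is thus minimax rate optimal for every $s$. The appropriate bandwidth has order $n^{-1/(r+s)}$ when $s\le d$, and is a constant when $s>d$.

For $a=2$, the conditional DEA estimator with $h$ of order $\delta_n^{1/\beta}$ is optimal over $\mathcal P_c$ if $\beta<1$, if $t=0$, or if $s>d$. It loses at most a logarithm if $\beta=1$. If $1<\beta<\infty$, every deterministic bandwidth loses a power of $n$. For example, with $p=q=r=1$, $s=2$ and $t=1$, conditional DEA cannot improve on $n^{-2/5}$, whereas $\tilde\theta$ attains $n^{-4/9}$.

## 5 Concluding remarks

When the density jumps at a strictly monotone frontier, smoothness of the conditional distribution in the environment is a restriction on the technology. Up to order $p+q$ it yields exactly the exponent (1). Beyond that order it implies local separability. Together with the lower bounds, this determines how far the rates of JPS can be improved under such smoothness.

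Our results have three limitations. The optimal estimators use the values of $a$, $t$ and $s$, and we have not studied adaptation or the limit law of $\tilde\theta$. Theorem 5(ii) covers deterministic bandwidths only. Finally, A2 and A3 are imposed at all environments near $z_0$. If they hold at $z_0$ alone, the proofs in Section 3 no longer apply, and we leave the optimal rate in that larger model open.

## References

Bădin, L., C. Daraio, and L. Simar. (2010). "Optimal bandwidth selection for conditional efficiency measures: a data-driven approach," European Journal of Operational Research 201, 633–640.

Bădin, L., C. Daraio, and L. Simar. (2019). "A bootstrap approach for bandwidth selection in estimating conditional efficiency measures," European Journal of Operational Research 277, 784–797.

Campanato, S. (1964). "Proprietà di una famiglia di spazi funzionali," Annali della Scuola Normale Superiore di Pisa 18, 137–160.

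Cazals, C., J. P. Florens, and L. Simar. (2002). "Nonparametric frontier estimation: a robust approach," Journal of Econometrics 106, 1–25.

Daouia, A., J. P. Florens, and L. Simar. (2010). "Frontier estimation and extreme value theory," Bernoulli 16, 1039–1063.

Daraio, C. and L. Simar. (2005). "Introducing environmental variables in nonparametric frontier models: a probabilistic approach," Journal of Productivity Analysis 24, 93–121.

Daraio, C. and L. Simar. (2007). "Conditional nonparametric frontier models for convex and nonconvex technologies: a unifying approach," Journal of Productivity Analysis 28, 13–32.

Daraio, C., L. Simar, and P. W. Wilson. (2018). "Central limit theorems for conditional efficiency measures and tests of the 'separability' condition in non-parametric, two-stage models of production," Econometrics Journal 21, 170–191.

Glaeser, G. (1963). "Racine carrée d'une fonction différentiable," Annales de l'Institut Fourier 13, 203–210.

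Hall, P., B. U. Park, and S. E. Stern. (1998). "On polynomial estimators of frontiers and boundaries," Journal of Multivariate Analysis 66, 71–98.

Härdle, W., B. U. Park, and A. B. Tsybakov. (1995). "Estimation of non-sharp support boundaries," Journal of Multivariate Analysis 55, 205–218.

Jeong, S.-O., B. U. Park, and L. Simar. (2006). "Nonparametric conditional efficiency measures: asymptotic properties," Discussion Paper 0604, Institut de Statistique, UCL. Journal version: Annals of Operations Research 173 (2010), 105–122.

Jirak, M., A. Meister, and M. Reiss. (2014). "Adaptive function estimation in nonparametric regression with one-sided errors," Annals of Statistics 42, 1970–2002.

Kneip, A., B. U. Park, and L. Simar. (1998). "A note on the convergence of nonparametric DEA estimators for production efficiency scores," Econometric Theory 14, 783–793.

Korostelev, A. P., L. Simar, and A. B. Tsybakov. (1995). "Efficient estimation of monotone boundaries," Annals of Statistics 23, 476–489.

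Park, B. U., L. Simar, and Ch. Weiner. (2000). "The FDH estimator for productivity efficiency scores: asymptotic properties," Econometric Theory 16, 855–877.

Patschkowski, T. and A. Rohde. (2016). "Adaptation to lowest density regions with application to support recovery," Annals of Statistics 44, 255–287.

Ray, K. and J. Schmidt-Hieber. (2017). "A regularity class for the roots of nonnegative functions," Annali di Matematica Pura ed Applicata 196, 2091–2103.

Simar, L. and P. W. Wilson. (2007). "Estimation and inference in two-stage, semi-parametric models of production processes," Journal of Econometrics 136, 31–64.

Valentine, F. A. (1964). *Convex Sets*, McGraw-Hill.
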